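# When Can Client Selection Alone Neutralize Transmission Failures in Federated Learning? An Exact Tukey-Depth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lost uploads bias federated learning (FL) when clients hold different labels. Client selection is an attractive remedy because it changes neither the network nor the aggregation rule, but its existing guarantees rely on link statistics. This paper determines what selection can achieve without them. For every failure model, we give the exact smallest worst-case gradient norm that a selection rule can guarantee for non-convex federated averaging. A single rule attains this floor in all exchangeable models without knowing which one is in force. Under pure label skew, with $K$ distinct clients per iteration, the floor is zero against *arbitrary* failures if and only if $K$ is at most the Tukey depth of the global label distribution among the local ones. Up to this threshold, a polynomial-time rule keeps the cumulative label imbalance at $O((K+C)/m)$ forever, where $C$ is the number of classes and at least $m$ uploads arrive per iteration. This order is optimal, and so is the resulting full-gradient iteration complexity when $K\ge\max\{C,4m\}$ and $C\ge3$. Feedback is essential. For uniformly random label distributions, $O(K+C)$ clients suffice for zero bias, whereas feedback-free selection needs a number of clients exponential in $C$ to make the bias small.

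## 1 Introduction

In FL, a server repeatedly selects clients, lets them train locally, and averages the models that it receives [1]. At the wireless edge, some uploads never arrive. When the lost uploads carry different labels from the others, the average drifts away from the intended objective.

Wang, Ji, Zhou, Xiao and Chang [2] observed that a commercial server usually cannot reconfigure its clients' links, and asked whether client selection alone can remove this bias. They separated data heterogeneity into a label part and a feature part. Their algorithm, `FedCote`, tunes the selection probabilities so that the expected label distribution of the received uploads matches the global one. It takes the failure probabilities as input. Its guarantee assumes that a match has been found and neglects the feature part on empirical grounds.

This leaves open when selection can succeed at all, especially if failures are unknown, correlated and time-varying. The answer turns out to be geometric. View each client's label distribution as a point. Selection can neutralize every failure pattern exactly when every closed halfspace containing the global label distribution also contains at least $K$ clients. This holds even if an adversary who sees the selection lets only one upload through in each iteration.

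### 1.1 Related work

One line of work uses a model of the links. Salehi and Hossain [3] reweighted uploads by known success probabilities, `F3AST` [4] selected clients under Markov availability, and `FedCote` [2] optimized selection probabilities. On reliable links, `GS` [5] formed groups of clients whose labels complement each other.

A second line avoids knowing the probabilities. `FedAU` [6] and `FedPBC` [7] modify aggregation or broadcasting, and require every client to get through with probability bounded away from zero. `FedAuto` [8] makes no statistical assumption, but it re-optimizes the aggregation weights and uses server-side data covering all classes. Our main guarantee needs none of these ingredients and allows some clients never to be heard.

Su, Xiang, Xu and Yang [9] let an adversary drop a fraction of uniformly sampled clients and obtained a positive error floor under bounded dissimilarity. Their adversary also sees the current mini-batches, which ours does not. This difference disappears for full gradients. Liu, Gupta and Vaidya [10] tolerated stragglers when every large set of agents has nearly the same minimizer. We need only that *some reweighting* of each large set be correct. Depth regions [11] play a related role in Byzantine vector agreement [12].

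Several of our tools are classical. The first selection rule is Blackwell approachability [13], implemented by online gradient ascent [14]. Hou, Borkar and Kumar [15] used approachability to schedule unreliable links by debt. The second rule uses the floating-variable argument behind the Steinitz lemma [16], [17], randomized as in the cube method [18] and sub-isotropic rounding [19]. Balanced orderings are known to accelerate SGD when the learner controls the order [20], and restarted virtual iterates come from [21]. The new difficulty is that the server only offers $K$ clients, and the network decides which of them count.

### 1.2 Contributions

1) **Exact error floor**: We determine the floor of client selection for every failure model, including feature heterogeneity. The rule `FedSort` attains it simultaneously in all exchangeable models (Theorem 1).

2) **Sharp thresholds**: Against arbitrary failures, the label bias can be removed exactly up to the Tukey depth (Corollary 1). For independent links with unknown failure probabilities, we give the exact condition for removing both the label bias and the feature bias (Corollary 2).

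3) **`FedLedger`**: We prove an adversarial Steinitz-type theorem with the optimal order $(K+C)/m$ (Theorem 3). It needs no margin and does not depend on the number of clients. It yields a convergence rate with a matching lower bound (Theorem 4).

4) **Necessity of feedback**: Without feedback, a rule must select nearly identical clients together (Theorem 2). This gives an exponential separation on random partitions (Proposition 1).

**Synopsis:** Section 2 defines the model. Section 3 gives the floor and the thresholds. Section 4 studies feedback and presents `FedLedger`. Section 5 evaluates the results on common label partitions, and Section 6 concludes. Table 1 lists the main notation.

**Table 1. Summary of Notations**

| Notation | Description |
|---|---|
| $N$, $C$ | Numbers of clients and classes |
| $K$, $m$ | Clients selected and uploads guaranteed per iteration |
| $R$, $E$, $\gamma$ | Iterations, local steps, learning rate |
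| $\alpha_i$, $\alpha_g$ | Local and global label distributions |
| $a_r$ | Realized aggregation weights in iteration $r$ |
| $G$, $V$ | Bounds on label and feature heterogeneity |
| $\rho$, $K^\star$ | Error floor and Tukey depth |

## 2 FL under Transmission Failure

### 2.1 FL Algorithm

The objective is $F=\sum_{i=1}^Np_iF_i$, where $p_i>0$ and $\sum_ip_i=1$. Iteration $r=0,\dots,R-1$ has four steps.

1) **Client selection**: The server chooses a *cohort* $\mathcal K_r$ of $K$ distinct clients.
2) **Broadcasting**: It sends them the global model $w_r$.
3) **Local model updating**: Each selected client takes $E$ stochastic gradient steps of size $\gamma$ and obtains $w_{r,i}$.
4) **Aggregation**: The uploads of a nonempty set $\mathcal A_r\subseteq\mathcal K_r$ arrive. The server sets $w_{r+1}=\sum_ia_{r,i}w_{r,i}$, where $a_r\in\mathbb R^N$ is the uniform distribution on $\mathcal A_r$.

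Only the first step is designed. Let $m$ be a known lower bound on $|\mathcal A_r|$. Retransmitting until something arrives, as in [2], gives $m=1$. Unlike [2], we count distinct clients, since repeating one client $K$ times provides no parallelism. Performance is measured by

$$\mathcal E_R=\Big(\frac1R\sum_{r<R}\mathbb E\|\nabla F(w_r)\|^2\Big)^{1/2}.$$

### 2.2 Transmission Failure

A *failure model* assigns to each cohort $\mathcal K$ a nonempty compact set of probability laws for the received set. In each iteration the network chooses one of these laws. It knows the objectives, the entire past and the cohort, but not the mini-batch noise of the current iteration. Let $\mathcal W(\mathcal K)$ be the resulting set of expected weight vectors.

A model is *exchangeable* if it is invariant under renaming the clients. The law actually chosen may still treat clients very differently. Two exchangeable models are central.

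- **Arbitrary failures**: any nonempty subset of the cohort may arrive.
- **Independent links**: client $i$ fails independently with probability $\epsilon_i^r\in[0,\bar\epsilon]$, where $\bar\epsilon<1$. The network chooses these probabilities, and the transmission is repeated if every upload fails.

## 3 How Much Bias Can Client Selection Remove?

### 3.1 Assumptions

Let $\alpha_i\in\mathbb R^C$ be the label distribution of client $i$, and let $\alpha_g=\sum_ip_i\alpha_i$ have positive entries. As in [2], the server knows these distributions.

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, and $F(w_0)-\inf F\le\Delta$. Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 2.** There are known constants $G>0$ and $V\ge0$ such that, at every $w$,

$$\nabla F_i(w)-\nabla F(w)=\sum_c\alpha_{i,c}\,g_c+v_i$$

for vectors $g_c$ and $v_i$, which may depend on $w$, satisfying

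$$\sum_c\alpha_{g,c}g_c=0,\quad\sum_c\alpha_{g,c}\|g_c\|^2\le G^2,\quad\sum_ip_iv_i=0,\quad\|v_i\|\le V.\tag{1}$$

This is the decomposition of [2]. The vector $g_c$ is the centered gradient of class $c$, and $v_i$ collects the within-class deviations of client $i$. *Pure label skew* means $V=0$.

Let $\mathcal U\subset\mathbb R^N$ be the set of vectors with entries $u_i=\sum_c\alpha_{i,c}g_c+v_i$, where $g_c$ and $v_i$ are *scalars* satisfying (1). It is compact, convex, symmetric and orthogonal to $p$. Define the seminorm $\|x\|_{\mathcal U}=\max_{u\in\mathcal U}\langle u,x\rangle$. Taking inner products with a unit vector in Assumption 2 gives

$$\Big\|\sum_ix_i\big(\nabla F_i(w)-\nabla F(w)\big)\Big\|\le\|x\|_{\mathcal U}.\tag{2}$$

Put $\zeta=\max_{u\in\mathcal U}\|u\|_\infty$, which we assume positive, and $\nu=\zeta+\sigma/\sqrt E$. The symbols $c_0$ and $c_1$ denote sufficiently large and sufficiently small positive absolute constants, respectively. All upper bounds use positive integers $J,\tau$ and the schedule

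$$R=J\tau,\qquad\gamma=1/(LE\tau).\tag{3}$$

### 3.2 Exact Error Floor

For a given failure model, define

$$\rho=\max_{u\in\mathcal U}\ \min_{|\mathcal K|=K}\ \max_{\omega\in\mathcal W(\mathcal K)}\langle u,\omega\rangle\in[0,\zeta].\tag{4}$$

**Algorithm 1** (`FedSort`). Set $u_0=0$ and $\theta=\zeta\sqrt{N/\tau}$. In iteration $r$:

1. Select a cohort minimizing $\max_{\omega\in\mathcal W(\mathcal K)}\langle u_r,\omega\rangle$.
2. Observe $a_r$, and let $u_{r+1}$ be the Euclidean projection of $u_r+\theta a_r$ onto $\mathcal U$.

**Theorem 1.** *Fix any label distributions and any failure model.*

*(a) There are a quadratic instance satisfying Assumptions 1 and 2, with $\sigma=0$ and $\Delta=\rho^2/(2L)$, and a network strategy such that $\mathcal E_R\ge\rho$ for every selection rule, all $R$ and $E$, and all $0<\gamma\le1/L$.*

*(b) Under Assumptions 1 and 2 and schedule (3) with $\tau\ge c_0N$, Algorithm 1 guarantees, against every network strategy,*

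$$\mathcal E_R\le\rho+c_0\Big(\sqrt{L\Delta/J}+\nu\sqrt{N/\tau}\Big).$$

*(c) In every exchangeable model, Step 1 is solved by selecting the $K$ smallest entries of $u_r$. This one rule therefore satisfies (b) in all exchangeable models simultaneously.*

*Proof:* See Appendix B. ∎

The lower bound holds even for rules that know every gradient. The upper bound uses only the set $\mathcal U$ and the identities of the uploads that arrived. Gradient information therefore cannot lower the worst-case floor.

### 3.3 Thresholds for Zero Bias

The Tukey depth of $\alpha_g$ among the local label distributions is

$$K^\star=\min_{q\in\mathbb R^C}\#\{i:\langle q,\alpha_i-\alpha_g\rangle\le0\}.$$

For a proper subset $S$ of the clients, let $\beta(S)$ minimize $\|\beta\|_{\mathcal U}$ over probability vectors that vanish on $S$. This is a convex problem. When $V=0$, $\|\beta\|_{\mathcal U}^2$ is $G^2$ times the chi-square divergence of $\sum_i\beta_i\alpha_i$ from $\alpha_g$.

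**Corollary 1.** *Under arbitrary failures, the floor is*

$$\rho_K=\max_{|S|\le K-1}\|\beta(S)\|_{\mathcal U}.\tag{5}$$

*Under pure label skew, $\rho_K=0$ if and only if $K\le K^\star$. For general $V$, $K\le K^\star$ implies $\rho_K\le V$.*

**Corollary 2.** *Under independent links, $\rho=0$ whenever $K\max_ip_i\le1-\bar\epsilon$. If $V>0$ and $K\ge2$, this condition is also necessary.*

*Proof:* See Appendix B. ∎

These results have three consequences.

- First, by (5), an adaptive network does exactly as much long-run harm as the permanent loss of $K-1$ clients followed by the best convex reweighting of the others.
- Second, $K^\star$ is the largest cohort size at which label skew can be made harmless under all failures.
- Third, for equal weights and $K\le(1-\bar\epsilon)N$, selection removes both the label bias and the feature bias of [2]. No failure probability has to be estimated.

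## 4 Optimal Client Selection

### 4.1 Selection without Feedback

A rule is *feedback-free* if the law of its cohort sequence is fixed in advance, independently of the objectives and the links. It may depend on the label distributions. Let $\alpha_{\mathcal K}$ be the mean label distribution of a cohort, and define its diversity by

$$d^2(\mathcal K)=\frac1{K(K-1)}\sum_{i\ne j\in\mathcal K}\|\alpha_i-\alpha_j\|_2^2.$$

**Theorem 2.** *Let $K\ge2$ and $0<\gamma\le1/L$. For a feedback-free rule, let $\mu$ be the average of the laws of $\mathcal K_0,\dots,\mathcal K_{R-1}$. There are an instance with $V=\sigma=0$ and $\Delta=2G^2/L$, and independent links with time-invariant $\epsilon_i\le\bar\epsilon$, such that*

$$\mathcal E_R\ge G\max\Big\{\|\mathbb E_\mu\alpha_{\mathcal K}-\alpha_g\|_1,\ \frac{\bar\epsilon}4\,\mathbb E_\mu d^2(\mathcal K)\Big\}.$$

*The same holds for cohorts with repeated clients whose $K$ slots fail independently.*

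*Proof:* See Appendix C. ∎

Diverse cohorts help on reliable links [5], but they expose a feedback-free rule to bias. The theorem covers `FedCote` when its probabilities are fixed before the true links are known. It does not cover `FedCote` supplied with the correct $\epsilon_i$.

### 4.2 Proposed FedLedger

The rate of `FedSort` depends on $N$. We now give a faster rule for arbitrary failures.

The server keeps a ledger $y\in[0,1]^N$, where $y_i/m$ is weight planned for client $i$ but not yet delivered. A client is *full* if $y_i=1$ and *fractional* if $0<y_i<1$. Only full clients are selected, so whatever arrives has already been planned. New weight is planned only while fewer than $K$ clients are full. By (5), it can then avoid all of them.

To keep the ledger small, the server concentrates it without changing its label content. A *balancing move* on $2C$ fractional clients is defined as follows.

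- Choose orthonormal vectors $z_1,\dots,z_C$ supported on these clients, each satisfying $\sum_iz_{k,i}\alpha_i=0$. They exist because there are $C$ equations in $2C$ unknowns.
- Let $t_k^+,t_k^->0$ be the largest steps from $y$ along $z_k$ and $-z_k$ that stay in $[0,1]^N$.
- Draw $k$ with probability proportional to $1/(t_k^+t_k^-)$. Add $t_k^+z_k$ to $y$ with probability $t_k^-/(t_k^++t_k^-)$. Otherwise, subtract $t_k^-z_k$.

**Algorithm 2** (`FedLedger`). Set $y=0$ and $M=K+2C$. In each iteration:

1. **Planning**: While $\|y\|_1<M$ and the set $S$ of full clients has size below $K$, add to $y$ the largest multiple of $\beta(S)$ that keeps $y\in[0,1]^N$ and $\|y\|_1\le M$.
2. **Balancing**: While at least $2C$ clients are fractional, perform a balancing move.
3. **Selection**: Select any $K$ full clients.
4. **Feedback**: Observe $a_r$ and set $y\leftarrow y-ma_r$.

An iteration uses at most $K$ convex problems and $N$ balancing moves. The algorithm never computes $K^\star$ and never enumerates cohorts.

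### 4.3 Bounded Label Imbalance

Define the cumulative label imbalance by $I_R=\sum_{r<R}\big(\sum_ia_{r,i}\alpha_i-\alpha_g\big)$.

**Theorem 3.** *Algorithm 2 is always well defined, and the following statements hold.*

*(a) If $K\le K^\star$, then Algorithm 2, run with $V=0$, satisfies*

$$\|I_R\|\le\frac{K+2C}{m}\max_i\|\alpha_i-\alpha_g\|$$

*surely, for every $R$, every failure sequence and every norm.*

*(b) If $K>K^\star$, there are $K^\star$ clients whose permanent loss makes $\|I_R\|$ grow linearly. This holds for every selection rule and every choice of convex aggregation weights.*

*(c) If $C\ge3$ and $K\ge4m$, there are a partition with at most $C$ classes and $K^\star=K$, and a norm, for which the network can force $\sup_R\|I_R\|\ge c_1\frac{K+C}{m}\max_i\|\alpha_i-\alpha_g\|$ against every rule.*

*Proof:* See Appendices D and E. ∎

Under arbitrary failures, the best achievable imbalance is thus either bounded or linear. Part (b) also addresses the joint optimization of selection and aggregation weights suggested in [2]. As long as the weights are convex, optimizing them cannot move the threshold.

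### 4.4 Convergence Rate

**Theorem 4.** *(a) Under Assumptions 1 and 2 and schedule (3) with $\tau\ge c_0(K+C)/m$, Algorithm 2 guarantees*

$$\mathcal E_R\le\rho_K+c_0\bigg(\sqrt{\frac{L\Delta}J}+\frac{V+\sigma/\sqrt E}{\sqrt{m\tau}}+\frac{(K+C)\nu}{m\tau}\bigg)$$

*against every network that delivers at least $m$ uploads per iteration. Hence, for $0<\delta\le\min\{\nu,\sqrt{L\Delta}\}$, it reaches $\mathcal E_R\le\rho_K+\delta$ with*

$$R=O\bigg(\frac{L\Delta\,(V^2+\sigma^2/E)}{m\,\delta^4}+\frac{K+C}m\cdot\frac{L\Delta\,\nu}{\delta^3}\bigg).\tag{6}$$

*(b) Let $K\ge4m$ and $0<\delta\le\min\{Gm/(50K),\sqrt{L\Delta/8}\}$. There are an instance with $C=3$, $K^\star=K$, $V=\sigma=0$ and $\nu=G/\sqrt2$, and a network delivering $m$ uploads per iteration, with the following property. For every selection rule, every $E$ and every constant $0<\gamma\le1/L$,*

$$\mathcal E_R\le\delta\quad\text{requires}\quad R\ge\frac{K}{m}\cdot\frac{L\Delta\,G}{2560\,\delta^3}.$$

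*Proof:* See Appendices D and E. ∎

The leading term of (6) has a linear speed-up in the number of received uploads and contains no label heterogeneity. By comparison, the standard guarantee for independent sampling has a term of order $L\Delta\zeta^2/(K\delta^4)$ even on perfect links [22].

**Remark 1.** For $m=1$, the floor $\rho_K$ in Theorem 4 is exact. For $m>1$, the exact floor (4) can be smaller, and `FedSort` attains it. Both floors vanish under pure label skew when $K\le K^\star$.

## 5 Results for Common Label Partitions

### 5.1 Dirichlet Partitions

**Proposition 1.** *Let $C\ge2$ and $p_i=1/N$. Draw the $\alpha_i$ independently from the symmetric Dirichlet distribution with parameter $a>0$, and put $\kappa=3+6/a$.*

*(a) If $N\ge c_0\kappa^2C$, then $K^\star\ge N/(32\kappa)$ with probability at least $0.95$.*

*(b) If $a=1$ and $K\ge2$, then with probability at least $0.95$, every feedback-free rule with distinct clients has worst-case error at least $c_1\bar\epsilon\,G\,C^{-1}N^{-4/(C-1)}$ in the setting of Theorem 2.*

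*Proof:* See Appendix F. ∎

For $a=1$ and pure label skew, $O(K+C)$ clients therefore give exact convergence under arbitrary failures. Without feedback, error $\delta$ requires

$$N\ge\Big(\frac{c_1\bar\epsilon\,G}{C\delta}\Big)^{(C-1)/4},$$

even on static independent links.

### 5.2 Two Classes per Client

Consider the balanced partition in [2], with equal class sizes. It has five groups of four clients, and each group holds its own two classes. Every closed halfspace containing $\alpha_g$ contains a whole group, and some contain only one. Hence $K^\star=4$.

For the value $K=10$ used in [2], no rule is immune to arbitrary failures. On independent links with $\bar\epsilon=1/2$, however, `FedSort` has zero floor by Corollary 2.

Fixed selection probabilities do not share this guarantee. If they give the groups masses $\pi_1,\dots,\pi_5$, then $\mathbb E_\mu d^2=1-\sum_k\pi_k^2$. Either some $\pi_k\ge1/2$, so that $\|\mathbb E_\mu\alpha_{\mathcal K}-\alpha_g\|_1\ge0.6$, or $\mathbb E_\mu d^2\ge1/2$. Theorem 2 gives worst-case error at least $G/16$ in both cases.

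## 6 Conclusion

We have determined the exact worst-case bias that remains after optimal client selection. Under pure label skew, Tukey depth marks the boundary between immunity to all failures and a bias that no selection rule removes. Within that boundary, `FedLedger` achieves the optimal order of label imbalance using only label distributions and acknowledgments.

Several questions remain. First, the dependence on $C$ is optimal for label imbalance, but we have not shown it to be optimal in (6). Second, the factor $K$ might be avoidable when $K$ is well below $K^\star$. Third, our lower bounds concern averaging and do not cover aggregators with negative weights or server-side data. Finally, this work is theoretical, and the two rules remain to be tested on real networks.

## Appendix A: From Aggregation Weights to Convergence

Use schedule (3). Write $\eta=\gamma E=1/(L\tau)$, $h_r=\nabla F(w_r)$, $X=\mathcal E_R$ and $\sigma_E=\sigma/\sqrt E$. Split the iterations into $J$ consecutive blocks of length $\tau$. For a random sequence $x=(x_r)_{r<R}$, define

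$$[x]^2=\frac1R\sum_{r<R}\mathbb E\|x_r\|^2,\qquad x^{j,t}=\frac1\tau\sum_{r=j\tau}^{j\tau+t-1}x_r,\qquad[x]_*^2=\max_{0\le t\le\tau}\frac1J\sum_{j<J}\mathbb E\|x^{j,t}\|^2.$$

Both $[\cdot]$ and $[\cdot]_*$ are seminorms, and $[x]_*\le[x]$. For martingale differences, $[x]_*\le[x]/\sqrt\tau$.

A scalar sequence $(n_r)$ has *excess at most $\Gamma$ over $\rho$* if, in every block,

$$\mathbb E\Big(\max_I\sum_{r\in I}(n_r-\rho)\Big)^2\le\Gamma^2.$$

Here $I$ ranges over the intervals of the block, including the empty one. In this appendix, $\rho\ge0$ is an arbitrary number.

**Lemma 1.** *Suppose $w_{r+1}=w_r-\eta(h_r+b_r+e_r)$, where $(\|b_r\|)$ has excess at most $\Gamma$ over $\rho$. Then*

$$X\le\rho+\sqrt{2L\Delta/J}+6\big([e]_*+\Gamma/\tau\big).$$

*Proof:* We first reduce to the case $\|b_r\|\le\rho$. Set $Q=0$ at the start of each block. Let $b_r'$ be the projection of $Q_r+b_r$ onto the ball of radius $\rho$, and put $Q_{r+1}=Q_r+b_r-b_r'$. Then

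$$\|Q_{r+1}\|\le(\|Q_r\|+\|b_r\|-\rho)_+,$$

so $\|Q_r\|\le\max_I\sum_{s\in I}(\|b_s\|-\rho)$. Hence $[b-b']_*\le\Gamma/\tau$. After moving $b-b'$ into $e$, we may assume $\|b_r\|\le\rho$ and $[e]_*\le\Xi$, where $\Xi$ is the original value of $[e]_*+\Gamma/\tau$.

In block $j$, define $z_t=w_{j\tau+t}+e^{j,t}/L$ and $k_t=\nabla F(z_t)$. Then $z_0=w_{j\tau}$,

$$z_{t+1}=z_t-\eta(h_{j\tau+t}+b_{j\tau+t}),\qquad\|k_t-h_{j\tau+t}\|\le\|e^{j,t}\|.$$

Since $\eta L\le1$, smoothness gives

$$F(z_{t+1})\le F(z_t)-\frac\eta2\|k_t\|^2+\frac\eta2\big(\rho+\|e^{j,t}\|\big)^2,\tag{7}$$

$$F(w_{(j+1)\tau})\le F(z_\tau)+\frac1L\|k_\tau\|\,\|e^{j,\tau}\|+\frac1{2L}\|e^{j,\tau}\|^2.\tag{8}$$

For each $t<\tau$,

$$\|k_\tau\|\le\|k_t\|+L\|z_\tau-z_t\|\le\|k_t\|+\frac1\tau\sum_{s<\tau}\big(\|k_s\|+\rho+\|e^{j,s}\|\big).$$

Let $Z^2$ be the average of $\mathbb E\|k_t\|^2$ over all blocks and all $t<\tau$. Averaging the last inequality over $t$ shows that the root mean square of $\|k_\tau\|$ over the blocks is at most $2Z+\rho+\Xi$.

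Now sum (7) and (8), take expectations, multiply by $2L/J$, and apply the Cauchy–Schwarz inequality. This gives

$$Z^2\le\frac{2L\Delta}J+(\rho+\Xi)^2+2\Xi(2Z+\rho+\Xi)+\Xi^2.$$

Thus $(Z-2\Xi)^2\le2L\Delta/J+(\rho+3\Xi)^2$. The lemma follows from $X\le Z+\Xi$. ∎

Let $D_r$ be the linear map $D_rx=\sum_ix_i(\nabla F_i(w_r)-h_r)$.

**Lemma 2.** *Suppose that $a_r=z_r+(y_r-y_{r+1})+\xi_r$, where*

- *$(\|z_r\|_{\mathcal U})$ has excess at most $\Gamma$ over some $\rho\le\zeta$;*
- *$\|y_r\|_1\le Y$ for all $r\le R$;*
- *$(D_r\xi_r)$ is a martingale difference sequence with $[D\xi]\le B$.*

*If $\tau\ge72(Y+1)$, then*

$$X\le\rho+c_0\bigg(\sqrt{\frac{L\Delta}J}+\frac{B+\sigma_E/\sqrt m}{\sqrt\tau}+\frac{\Gamma+(Y+1)\nu}\tau\bigg).$$

*Proof:* Condition on the past, the cohort and the received set. This leaves the law of the current mini-batch noise unchanged. Write

$$w_{r,i}=w_r-\eta\big(\nabla F_i(w_r)+n_{r,i}+d_{r,i}\big),$$

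where $n_{r,i}$ is the average noise of the $E$ local steps and $d_{r,i}$ is the drift. The $n_{r,i}$ are independent and centered, with variance at most $\sigma_E^2$.

Let $T$ be the largest root mean square distance of a local iterate of client $i$ from $w_r$. Then $T\le\eta(\|\nabla F_i(w_r)\|+\sigma_E+LT)$. Since $\eta L\le1/2$, the root mean square of $d_{r,i}$ is at most $LT\le2(\|h_r\|+\nu)/\tau$.

Averaging over the received set gives

$$w_{r+1}=w_r-\eta(h_r+D_ra_r+\bar n_r+\bar d_r).$$

Here $\bar n$ is a martingale difference sequence, $[\bar n]\le\sigma_E/\sqrt m$, and $[\bar d]\le2(X+\nu)/\tau$. All second moments are finite by induction. The steps satisfy $[(w_{r+1}-w_r)_r]\le2\eta(X+\nu)$.

Next,

$$D_r(y_r-y_{r+1})=(D_ry_r-D_{r+1}y_{r+1})+(D_{r+1}-D_r)y_{r+1}.$$

The first term telescopes, and $\|D_ry_r\|\le\zeta Y$. The second has norm at most $2LY\|w_{r+1}-w_r\|$. Their sum therefore has $[\cdot]_*$ at most $6Y(X+\nu)/\tau$.

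Apply Lemma 1 with $b_r=D_rz_r$, using (2), and put all other errors into $e_r$. We obtain $X\le\rho+A+\lambda(X+\nu)$, where $\lambda=36(Y+1)/\tau\le1/2$ and

$$A=\sqrt{2L\Delta/J}+6\Gamma/\tau+6(B+\sigma_E/\sqrt m)/\sqrt\tau.$$

Since $\rho\le\nu$, rearranging gives $X\le\rho+2A+4\lambda\nu$. ∎

## Appendix B: Proof of Theorem 1 and Its Corollaries

### B.1 Lower bound

For $u\in\mathcal U$, consider the scalar objectives $F_i(w)=Lw^2/2+u_iw$. They satisfy Assumption 2, and $F(w)=Lw^2/2$. With $\lambda=1-(1-\gamma L)^E\in(0,1]$, the iterates obey

$$-Lw_{r+1}=(1-\lambda)(-Lw_r)+\lambda\langle u,a_r\rangle.\tag{9}$$

Choose $u$ to attain (4). For every cohort, the network has a law under which the expectation of $\langle u,a_r\rangle$ is at least $\rho$. Starting from $w_0=-\rho/L$, induction gives $\mathbb E[-Lw_r]\ge\rho$ for all $r$. This proves (a). From any other starting point, (9) gives the same bound in the limit inferior.

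### B.2 Upper bound

Put $z_r=a_r-(u_{r+1}-u_r)/\theta$. Then $\theta z_r$ is the residual of the projection in Algorithm 1, so $\|z_r\|_{\mathcal U}=\langle u_{r+1},z_r\rangle$. Writing $x=u_{r+1}-u_r$ and using $\|a_r\|_2\le1$, we get

$$\begin{aligned}\|z_r\|_{\mathcal U}&=\langle u_r,a_r\rangle+\langle x,a_r\rangle-\frac{\|x\|^2}{2\theta}+\frac{\|u_r\|^2-\|u_{r+1}\|^2}{2\theta}\\&\le\langle u_r,a_r\rangle+\frac\theta2+\frac{\|u_r\|^2-\|u_{r+1}\|^2}{2\theta}.\end{aligned}$$

By Step 1 and (4), the conditional mean of $\langle u_r,a_r\rangle$ is at most $\rho$. Its conditional variance is at most $\zeta^2$. By Doob's $L^2$ inequality, the largest interval sum of its centered part within a block has root mean square at most $4\zeta\sqrt\tau$. On any such interval, the other two terms sum to at most

$$\frac{\tau\theta}2+\frac{N\zeta^2}{2\theta}=\zeta\sqrt{N\tau}.$$

Lemma 2 thus applies with $\Gamma=5\zeta\sqrt{N\tau}$, $y_r=-u_r/\theta$, $Y=\sqrt{N\tau}$ and $\xi_r=0$. This proves (b).

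### B.3 Universality

Let $\mathcal K^*$ index the $K$ smallest entries of $u$, and let $\mathcal K$ be any cohort. Choose a permutation $\pi$ that maps $\mathcal K^*$ onto $\mathcal K$ in increasing order of $u$. Then $u_{\pi(i)}\ge u_i$ on $\mathcal K^*$. Exchangeability maps each $\omega\in\mathcal W(\mathcal K^*)$ to $\pi\omega\in\mathcal W(\mathcal K)$, and $\langle u,\pi\omega\rangle\ge\langle u,\omega\rangle$. This proves (c). ∎

### B.4 Corollary 1

Let $u_{(K)}$ be the $K$-th smallest entry of $u$. Under arbitrary failures, (4) becomes

$$\rho=\max_{u\in\mathcal U}u_{(K)}=\max_{|S|\le K-1}\ \max_{u\in\mathcal U}\ \min_{i\notin S}u_i.$$

The minimax theorem, applied to $\mathcal U$ and the simplex on the complement of $S$, gives (5).

When $V=0$, every element of $\mathcal U$ has the form $(\langle q,\alpha_i-\alpha_g\rangle)_i$. Conversely, every vector of this form has a positive multiple in $\mathcal U$. Hence $u_{(K)}\le0$ throughout $\mathcal U$ exactly when $K\le K^\star$. Adding the terms $v_i$ changes $u_{(K)}$ by at most $V$. ∎

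### B.5 Corollary 2

Every selected client has expected weight $\omega_i\ge(1-\bar\epsilon)/K$. Suppose this is at least $\max_ip_i$. For the cohort $\mathcal K^*$,

$$\langle u,\omega\rangle=\sum_i(\omega_i-p_i)(u_i-u_{(K)})\le0,$$

because every summand is nonpositive. Hence $\rho=0$.

Conversely, suppose $p_j>(1-\bar\epsilon)/K$. Let client $j$ fail with probability $\bar\epsilon$, and let all other links be perfect. For $K\ge2$, every cohort has $\omega_j\le(1-\bar\epsilon)/K$. The vector $u_i=V(p_j-\mathbf 1\{i=j\})$ belongs to $\mathcal U$, and $\langle u,\omega\rangle=V(p_j-\omega_j)>0$. ∎

## Appendix C: Proof of Theorem 2

For $s\in\{-1,1\}^C$, set

$$u_i=G\langle s,\alpha_i-\alpha_g\rangle,\qquad\epsilon_i=\bar\epsilon\,(1-\langle s,\alpha_i\rangle)/2.$$

The choice $g_c=G(s_c-\langle s,\alpha_g\rangle)$ shows that $u\in\mathcal U$ with $V=0$. Also, $|u_i|\le2G$ and $0\le\epsilon_i\le\bar\epsilon$.

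Use the instance of Appendix B.1 with $w_0=-2G/L$. By (9), $w_r\ge w_0$ for all $r$, and

$$\sum_{r<R}(-Lw_r)=\sum_{r<R}\langle u,a_r\rangle+\frac{L(w_R-w_0)}\lambda\ge\sum_{r<R}\langle u,a_r\rangle.$$

Therefore $\mathcal E_R\ge\mathbb E_\mu\langle u,\omega(\mathcal K)\rangle$, where $\omega(\mathcal K)$ is the expected weight vector.

Fix two slots $i,j$ of a cohort. Let $Z$ count the successes in the other $K-2$ slots during one attempt. Outcomes in which both slots succeed or both fail contribute equally to $\omega_i$ and $\omega_j$. Hence

$$\omega_i-\omega_j=(\epsilon_j-\epsilon_i)\,\frac{\mathbb E[1/(1+Z)]}{\Pr(\text{some upload arrives})}.$$

The fraction is at least $1/(K-1)$. Consequently,

$$\begin{aligned}\langle u,\omega\rangle&=\frac1K\sum_{i\in\mathcal K}u_i+\frac1{2K}\sum_{i,j\in\mathcal K}(\omega_i-\omega_j)(u_i-u_j)\\&\ge G\langle s,\alpha_{\mathcal K}-\alpha_g\rangle+\frac{\bar\epsilon G}{4K(K-1)}\sum_{i\ne j\in\mathcal K}\langle s,\alpha_i-\alpha_j\rangle^2.\end{aligned}$$

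The law $\mu$ does not depend on $s$. Taking $s$ to be a sign vector of $\mathbb E_\mu\alpha_{\mathcal K}-\alpha_g$ gives the first bound. Averaging over uniform $s$ cancels the linear term and shows that some $s$ gives the second bound. ∎

## Appendix D: Analysis of FedLedger

### D.1 The algorithm is well defined

Each planning step fills a new client or brings the mass $\|y\|_1$ to $M$. Planning therefore ends after at most $K$ steps.

A balancing increment $x$ satisfies $\sum_ix_i\alpha_i=0$, and hence $\sum_ix_i=0$. It preserves the mass, leaves full clients full, and makes at least one fractional entry integral. Balancing therefore ends after at most $N$ moves.

If planning stopped with fewer than $K$ full clients, then the mass is $K+2C$. After balancing, fewer than $2C$ entries are fractional, so at least $K$ are full. Finally, $ma_{r,i}\le1$, so Step 4 keeps $y$ nonnegative.

Let $y_r$ be the ledger at the start of iteration $r$. Let $P_r$ and $\Lambda_r$ be the total planning and balancing increments of that iteration. Then

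$$ma_r=P_r+(y_r-y_{r+1})+\Lambda_r.\tag{10}$$

### D.2 Theorem 3(a) and (b)

If $V=0$ and $K\le K^\star$, Corollary 1 shows that every $\beta(S)$ used by the algorithm has label distribution $\alpha_g$. The map $x\mapsto\sum_ix_i(\alpha_i-\alpha_g)$ therefore annihilates both $P_r$ and $\Lambda_r$. Summing (10) gives

$$I_R=-\frac1m\sum_iy_{R,i}(\alpha_i-\alpha_g).$$

Part (a) follows from $\|y_R\|_1\le M$.

For (b), let $q$ attain $K^\star$, and silence the clients with $\langle q,\alpha_i-\alpha_g\rangle\le0$. Every cohort contains another client. All other clients satisfy $\langle q,\alpha_i-\alpha_g\rangle\ge t$ for some $t>0$. Any convex weights then give $\langle q,I_R\rangle\ge tR$. ∎

### D.3 Theorem 4(a)

We apply Lemma 2 to (10) divided by $m$, with $Y=M/m$.

*Planning.* The vector $P_r$ is a nonnegative combination of vectors $\beta(S)$ with $|S|<K$. Thus $\|P_r\|_{\mathcal U}\le\rho_K\|P_r\|_1$. Summing the coordinates of (10) gives

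$$\|P_r\|_1=m+\|y_{r+1}\|_1-\|y_r\|_1.$$

Hence $(\|P_r/m\|_{\mathcal U})$ has excess at most $\Gamma=\rho_KM/m$ over $\rho_K$.

*Balancing.* Condition on everything before one move, including $w_r$. Let $x$ be its increment, and put $W=\sum_k1/(t_k^+t_k^-)$. By construction,

$$\mathbb Ex=0,\qquad\mathbb E\,xx^\top=\frac1W\sum_{k=1}^Cz_kz_k^\top,\qquad\mathbb E\|x\|^2=\frac CW.$$

Since $\sum_ix_i\alpha_i=0$, Assumption 2 gives $D_rx=\sum_ix_iv_i$. The matrix $\sum_kz_kz_k^\top$ is an orthogonal projection supported on $2C$ coordinates. Therefore

$$\mathbb E\|D_rx\|^2\le\frac{2CV^2}W=2V^2\,\mathbb E\|x\|^2.\tag{11}$$

Consider the potential $\Phi(y)=\sum_iy_i(1-y_i)\ge0$, which starts at zero. A balancing move decreases it by $\mathbb E\|x\|^2$ in expectation. Planning and feedback increase it by at most the mass that they add or remove. Over $R$ iterations, planning adds at most $mR+M$ and feedback removes $mR$. Since $mR\ge M$,

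$$\mathbb E\sum_{\text{all moves}}\|x\|^2\le2mR+M\le3mR.$$

The vectors $D_rx$ are martingale increments, so they are orthogonal in $L^2$. With (11), this yields $[D\Lambda/m]^2\le6V^2/m$.

Lemma 2 with $B=V\sqrt{6/m}$ now gives the error bound. For (6), take $J$ of order $L\Delta/\delta^2$ and $\tau$ of order $(V^2+\sigma_E^2)/(m\delta^2)+(K+C)\nu/(m\delta)$. ∎

## Appendix E: Lower Bounds at the Threshold

### E.1 A hard partition

Let $e_1,\dots,e_{2K}$ be equally spaced unit vectors in the plane $H=\{x\in\mathbb R^3:\sum_cx_c=0\}$. Take $N=2K$ equally weighted clients with

$$\alpha_i=\tfrac13(1,1,1)+e_i/\sqrt6.$$

These are probability vectors, and $K^\star=K$. Each has chi-square divergence $1/2$ from $\alpha_g$, so $\zeta=G/\sqrt2$ when $V=0$.

**Lemma 3.** *Let $K\ge4m$. For every $q\in H$, every cohort contains $m$ clients whose mean vector $\bar e$ satisfies*

$$\|\bar e\|^2\ge\tfrac12,\qquad\langle\bar e,q\rangle\ge-\frac{2\pi m}K\|q\|.$$

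*Proof:* We may assume $\|q\|=1$. The vectors with $\langle e_i,q\rangle<-\sin(2\pi m/K)$ lie on an open arc of length $(K-4m)\pi/K$. There are at most $K-4m$ of them, so the cohort contains at least $4m$ others. Of these, $m$ lie in a common quadrant. Each has inner product at least $1/\sqrt2$ with the unit bisector of that quadrant. ∎

### E.2 Theorem 3(c)

On this partition, put $q_r=\sqrt6\,I_r$. Let the network deliver the clients given by Lemma 3 for $q_r$. Then

$$\|q_{r+1}\|^2\ge\|q_r\|^2-\frac{4\pi m}K\|q_r\|+\frac12.$$

The squared norm increases by at least $1/4$ as long as $\|q_r\|\le K/(16\pi m)$, so this level is eventually exceeded. This proves the claim when $C\le K$.

If $C>K$, give each class $K$ equally weighted clients holding only that class. Again $K^\star=K$. Let exactly $m$ uploads arrive in each iteration. At $R=\lceil C/(4m)\rceil$ we have $Rm/C\in[1/4,1/2]$, and each coordinate of $mI_R$ is an integer minus $Rm/C$. Hence $\|I_R\|_1\ge C/(4m)$, while $\|\alpha_i-\alpha_g\|_1\le2$. ∎

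### E.3 Theorem 4(b)

Use the partition of Appendix E.1. For $w=(x,z)\in H\times\mathbb R$, give class $c$ the loss

$$\frac L2\|x\|^2+G\sqrt{3/2}\;x_c+\frac\ell2z^2,\qquad\ell=\frac{2\delta^2}\Delta\le L.$$

Then $\|g_c\|=G$ and $\nabla_xF_i=Lx+(G/2)e_i$. Start from $x_0=0$ and $z_0=2\delta/\ell$, so the initial gap is $\Delta$. Suppose that $\mathcal E_R\le\delta$.

The $z$-gradient in iteration $r$ is $2\delta(1-\gamma\ell)^{Er}\ge2\delta(1-\gamma\ell Er)$. This forces $R\ge2$ and

$$\gamma LER\ge\frac{L\Delta}{4\delta^2}\ge2.\tag{12}$$

Put $\lambda=1-(1-\gamma L)^E$. Since $\lambda\ge\frac12\min\{1,\gamma LE\}$, we have $\lambda R\ge1$.

Let the network apply Lemma 3 to $q_r=-Lx_r$. Then $q_{r+1}=(1-\lambda)q_r+\lambda G\bar e/2$, and

$$\|q_{r+1}\|^2\ge(1-2\lambda)\|q_r\|^2-\frac{2\pi\lambda Gm}K\|q_r\|+\frac{\lambda^2G^2}8.$$

Sum this over $r<t$, take expectations, and average over $t<R$. Using $\mathcal E_R\le\delta$, we obtain

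$$\delta^2\ge\frac{(R-1)\lambda^2G^2}{16}-\lambda R\Big(2\delta^2+\frac{2\pi Gm\delta}K\Big).$$

Dividing by $\lambda R\ge1$ gives

$$\frac{\lambda G^2}{32}\le3\delta^2+\frac{2\pi Gm\delta}K\le\frac{10Gm\delta}K.$$

Thus $\lambda\le320m\delta/(KG)<1/2$, which implies $\gamma LE\le2\lambda$. Substituting into (12) yields

$$R\ge\frac{L\Delta}{8\lambda\delta^2}\ge\frac{KGL\Delta}{2560\,m\,\delta^3}.\qquad∎$$

## Appendix F: Proof of Proposition 1

### F.1 Depth

Let $Z_i$ be $\alpha_i-\mathbf 1/C$, rescaled to have identity covariance on the zero-sum subspace. Fix a unit vector $q$ in that subspace, and put $Y=\langle q,Z_1\rangle$.

We can write $T\alpha_1=(T_1,\dots,T_C)$, where the $T_c$ are independent Gamma variables of shape $a$ and their sum $T$ is independent of $\alpha_1$. The centered variable $\sum_cq_cT_c=T\langle q,\alpha_1\rangle$ has kurtosis $3+(6/a)\sum_cq_c^4\le\kappa$. Multiplication by an independent variable cannot decrease kurtosis, so $\mathbb EY^4\le\kappa$.

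Hölder's inequality gives $\mathbb E|Y|\ge\kappa^{-1/2}$. The negative part of $Y$ therefore has mean at least $1/(2\sqrt\kappa)$. By the Paley–Zygmund inequality,

$$\Pr\Big(Y\le-\frac1{4\sqrt\kappa}\Big)\ge\frac1{16\kappa}.\tag{13}$$

We use the following form of the VC inequality [23]: for $N$ independent samples in $\mathbb R^{C-1}$, the expected supremum, over halfspaces, of the absolute difference between empirical and true probability is $O(\sqrt{C/N})$. In addition, the sample mean $\bar Z$ satisfies $\mathbb E\|\bar Z\|^2\le C/N$.

For $N\ge c_0\kappa^2C$, Markov's inequality shows that, with probability at least $0.95$, this supremum is at most $1/(32\kappa)$ and $\|\bar Z\|\le1/(4\sqrt\kappa)$. On that event, (13) implies that every unit $q$ has at least $N/(32\kappa)$ indices with $\langle q,Z_i-\bar Z\rangle\le0$. This proves (a).

### F.2 Feedback-free error

Let $a=1$ and $n=C-1$. The first $n$ coordinates of $\alpha_i$ have density at most $n!\le n^n$. A ball of radius $t$ in $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}t^n$. Hence, for $i\ne j$,

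$$\Pr(\|\alpha_i-\alpha_j\|_2\le t)\le\big(t\sqrt{2\pi en}\big)^n.$$

Take $t^2=(10N^2)^{-2/n}/(2\pi en)$. By a union bound, all pairwise distances exceed $t$ with probability at least $0.95$. Every cohort of distinct clients then has $d^2(\mathcal K)\ge t^2$, and Theorem 2 proves (b). ∎
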